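\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}
\def\vH{\overrightarrow{H}}
\def\cA{{\mathcal A}}
\def\cD{{\mathcal D}}
\def\cI{{\mathcal I}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cT{{\mathcal T}}
\renewcommand{\phi}{\varphi}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\spann}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Smooth Integrability of Left-Invariant Sub-Riemannian Problems on Carnot Groups and Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth, almost everywhere independent integrals of left-invariant geodesic flows are studied. On every Carnot group the sub-Riemannian geodesic flow is shown to be Liouville integrable in this class. On every compact Lie group whose semisimple part has dimension greater than 3, almost every left-invariant Riemannian metric is shown to have no $C^1$ integral independent of the Hamiltonian and the right-invariant momenta. Such a flow is neither Liouville integrable nor superintegrable. The same is proved for sub-Riemannian structures whose corank is less than the rank of the group.
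\end{abstract}

\section{Introduction}
Let $G$ be a connected Lie group of dimension $d$ with Lie algebra $L$. Linearly independent left-invariant fields $f_1,\dots,f_k$, declared orthonormal, define a left-invariant sub-Riemannian (SR) structure of rank $k$, which is Riemannian if $k=d$. By the Pontryagin maximum principle, its normal geodesics are described by the Hamiltonian vector field $\vH$ on $T^*G$, where
$$
H=\tfrac12(h_1^2+\dots+h_k^2),\qquad h_i(\lambda)=\langle\lambda,f_i\rangle .
$$
So the structures of rank $k$ form a finite-dimensional manifold $\cQ_k$, that of nonnegative quadratic forms of rank $k$ on $L^*$. The bracket generating condition will play no role. For semisimple $L$ and $k\ge2$ it holds for almost all $H\in\cQ_k$.

The field $\vH$ always has the integrals $H,g_1,\dots,g_d$, where the $g_i$ are the right-invariant Hamiltonians. Mashtakov and Sachkov~\cite{MS} proved that for contact structures on unimodular 3D groups these integrals give superintegrability, and that $\vH$ is also Liouville integrable. Liouville integrability holds on all 3D groups~\cite{Kr} and, more generally, whenever the coadjoint orbits have dimension at most 2~\cite{BB}.

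For larger orbits there are many negative results. They concern the 6-dimensional Carnot group of unipotent $4\times4$ matrices~\cite{MSS,BG}, other Carnot groups~\cite{KVL,LS}, and the Euler equations on $\mathrm{se}(3)$ and $\mathrm{so}(4)$~\cite{KO,Ves}. These results exclude polynomial, meromorphic or analytic integrals. Integrability, however, is defined by smooth integrals, and the difference is real. A horseshoe is a closed set of measure zero, and an analytic geodesic flow of positive entropy can be smoothly integrable~\cite{BT}. Smooth nonintegrability is known for generic smooth Hamiltonians~\cite{MM}, but the proof uses localized perturbations, and there are none in $\cQ_k$. To our knowledge, smooth nonintegrability has not been established for any left-invariant metric on a compact Lie group.

In this paper we answer the question of smooth integrability for two classes of groups, and the answers are opposite.
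\begin{enumerate}
\item On every Carnot group, including the example of~\cite{MSS}, the field $\vH$ is Liouville integrable with $C^\infty$ integrals (Theorem~\ref{th:carnot}).
\item Let $G$ be compact of rank $r$, with $\dim[L,L]>3$, and let $d-r<k\le d$. Then for almost every $H\in\cQ_k$ no $C^1$ integral is independent of $H,g_1,\dots,g_d$, and $\vH$ is not integrable (Theorem~\ref{th:compact}).
\end{enumerate}
The second statement is the main result. It follows from a theorem on the vertical subsystem (Theorem~\ref{th:vert}), which also covers noncompact semisimple groups and the Kirchhoff equations of a rigid body in a fluid.

The obstruction goes back to Poincar\'e: an integral prevents resonant tori from breaking up. We show that they break up arbitrarily close to almost every KAM torus in a family surrounding a stable equilibrium. The break-up is measured by a function of Birkhoff--Lewis type~\cite{BL}. We continue this function analytically, through complex metrics, to a limit where the vertical subsystem becomes the Garnier system and an explicit computation is possible. Potential theory in a parameter was applied to small divisor problems by P\'erez-Marco~\cite{PM}. Analytic dependence of periodic tori on a parameter was used for twist maps by Arnaud, Massetti and Sorrentino~\cite{AMS}.

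We use the following terminology. Functions are \emph{independent} if their differentials are linearly independent almost everywhere. A Hamiltonian field with $d$ degrees of freedom is \emph{superintegrable} if it has independent integrals $F_1=H,\dots,F_{2d-l}$ whose Poisson brackets are functions of the $F_i$ and form a matrix of generic rank $2d-2l$. For $l=d$ it is \emph{Liouville integrable}. In both cases
\begin{equation}\label{isotr}
\textstyle\bigcap_i\ker dF_i \ \text{ is isotropic at almost every point.}
\end{equation}
A weaker convention, adopted in~\cite{MS}, asks for independence on an open dense set only; see~\cite[Remark 1.1]{Jov}. The two agree for analytic functions. Theorem~\ref{th:carnot} holds in both senses, while our negative results use independence almost everywhere.

\section{Right-invariant Hamiltonians and coadjoint orbits}\label{sec:right}
Identify $T^*G$ with $G\times L^*$ by left translations. The Hamiltonian system reads
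$$
\dot q=q\,dH(\xi),\qquad \dot\xi=\ad^*_{dH(\xi)}\xi .
$$
The second equation is the vertical subsystem. It is Hamiltonian on each coadjoint orbit. The right-invariant Hamiltonians are the components of the submersion $g(q,\xi)=\xi\circ\Ad_q^{-1}$.

Let $O$ be the orbit of $\mu\in L^*$, $\dim O=2n$. Let $G_\mu$ be the stabilizer of $\mu$ and $L_\mu$ its Lie algebra. The invariant manifold $g^{-1}(\mu)$ is a principal $G_\mu$-bundle over $O$, and the action of $G_\mu$ commutes with the flow. The symplectic form restricts on $g^{-1}(\mu)$ to the pull-back of the form of $O$. Hence
\begin{equation}\label{rank}
\text{the symplectic form has rank at least $2n-2$ on } \ker dH\cap\ker dg .
\end{equation}

We regard elements of $L$ as linear functions on $L^*$. Then $L_\mu$ consists of the functions whose restriction to $O$ is critical at $\mu$. Call $O$ \emph{admissible} if $n\ge2$, $\mu|_{L_\mu}\ne0$, and there is $y_1\in L_\mu$ such that $y_1(\mu)=0$ and the Hessian of $y_1|_O$ at $\mu$ is nondegenerate on some Lagrangian subspace of $T_\mu O$.

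\begin{lemma}\label{lem:adm}
Let $L$ be reductive with $\dim[L,L]>3$, or let $L=\mathrm{se}(3)$. Then the orbit of almost every $\mu$ is closed and admissible.
\end{lemma}
\begin{proof}
In the reductive case identify $L^*$ with $L$ by an invariant form. Almost every $\mu$ is regular semisimple and not proportional to a root. Then $O$ is closed, $L_\mu$ is a Cartan subalgebra, $\mu|_{L_\mu}\neq0$, and $2n\ge4$ is the number of roots. The hyperplane $\ker\mu\subset L_\mu$ contains a regular element $y_1$. The linearization of its Hamiltonian field at $\mu$ is diagonalizable and invertible. So in complex Darboux coordinates its Hessian is $\sum c_j(x_j^2+p_j^2)$ with $c_j\ne0$, and this form is nondegenerate on $p=0$. Real Lagrangian subspaces are Zariski dense among complex ones, so $O$ is admissible.

For $\mathrm{se}(3)$ the generic orbits are, up to scaling, $\{|\gamma|=1,\ M\cdot\gamma=c\}$, where $M,\gamma\in\R^3$. At the point $\gamma=(0,0,1)$, $M=c\gamma$, take $y_1=M_3-c\gamma_3$. For $c=0$ this function generates rotations and the preceding argument applies. The condition is algebraic in $c$, so it holds for all but finitely many $c$.
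\end{proof}

Several sets below are defined by the existence of a $C^1$ integral with some property. They are projections of Borel subsets of Polish spaces. Hence they are Lebesgue measurable, and Fubini's theorem applies to them.

\section{Liouville integrability on Carnot groups}
The proof of the next theorem is short. It combines the dilation identity, which underlies the escape of normal geodesics to infinity~\cite{LP}, with the construction of smooth commuting integrals in~\cite{BJ}. A local statement of the same kind is given in~\cite[Section 4]{KM}.

\begin{theorem}\label{th:carnot}
Let $G$ be a Carnot group, $d\ge2$, and let $f_1,\dots,f_k$ be a basis of its first layer.
\begin{itemize}
\item[$(1)$] On the set $\{H>0\}$ the field $\vH$ has $2d-1$ independent real-analytic integrals.
\item[$(2)$] The field $\vH$ is Liouville integrable. The integrals belong to $C^\infty(T^*G)$ and are independent on an open dense set of full measure.
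\end{itemize}
\end{theorem}
\begin{proof}
Let $Z=\sum w_jx_j\partial/\partial x_j$ be the generator of the dilations in exponential coordinates, and let $D(\lambda)=\langle\lambda,Z\rangle=\sum w_jx_jp_j$. Since $[f_i,Z]=f_i$, we have $\dot D=2H$. The flow is complete. So every trajectory with $H>0$ meets the hypersurface $Y=\{D=0,\ H>0\}$ exactly once, and transversally. Thus the flow gives an analytic diffeomorphism $\R\times Y\to\{H>0\}$, and each function on $Y$ extends to an integral. The functions $x_1,\dots,x_d,p_1,\dots,p_{d-1}$ are local coordinates on $Y$ where $x_d\ne0$. This proves item $(1)$.

As the space of trajectories, $Y$ is a Poisson manifold whose symplectic leaves are the levels of $H$. It has local coordinates $(H,a_j,b_j)$, $j=1,\dots,d-1$, with canonical pairs $a_j,b_j$. By Vitali's theorem, countably many disjoint closed coordinate balls cover $Y$ up to a null set. Take one of them, $\{\varrho\le\delta\}$, where $\varrho=(H-H_0)^2+\sum(a_j^2+b_j^2)$. The functions
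$$
(a_j^2+b_j^2)\exp\bigl(-1/(\delta-\varrho)\bigr),\qquad j=1,\dots,d-1,
$$
commute. Together with $H$ they are independent off a proper analytic subset of the open ball. Extended by zero, they give smooth integrals on all of $T^*G$, because $H$ is bounded away from zero on the ball. For each $j$, sum these integrals over all balls, with nonzero coefficients decreasing so fast that the series converges in $C^\infty(T^*G)$. The $d-1$ sums and $H$ satisfy item $(2)$.
\end{proof}

This does not contradict~\cite{MSS,BG,LS}, since the integrals need not be left-invariant, nor analytic at $H=0$. It shows that a chaotic vertical subsystem does not by itself exclude smooth integrability.

\section{The vertical subsystem near a minimum}\label{sec:family}
Fix an admissible orbit $O\ni\mu$ and a rank $k>2n$, and put $r=d-2n$. Choose analytic Darboux coordinates $(x,p)$ on $O$, centered at $\mu$, such that
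$$
y_1(x,0)=\textstyle\sum c_jx_j^2+O(|x|^3),\qquad c_j\ne0 .
$$
Choose linear coordinates $(\eta,y,z)$ on $L^*$ as follows. The functions $y=(y_1,\dots,y_{r-1})$ and $z$ form a basis of $L_\mu$, with $y(\mu)=0$ and $z(\mu)=1$. The $2n$ functions $\eta$ coincide on $O$ with $(x,p)$ up to terms of second order. Then $T_\mu O=\{y=z=0\}$.

The function $H|_O$ is critical at $\mu$ exactly when $H$ contains no terms $z\eta_i$. If, in addition, $H\in\cQ_k$ is positive definite on $T_\mu O$, then completing the square gives
\begin{equation}\label{Hform}
H=B(\eta+\Lambda y)+\tfrac12|Cy+ez|^2 .
\end{equation}
Here $B$ is a positive definite form, $\Lambda$ is a matrix, and $(C,e)$ is a $(k-2n)\times r$ matrix of full rank. Let $\cP$ be the manifold of the forms~\eqref{Hform} with $e\neq0$ for which $\mu$ is a nondegenerate local minimum of $H|_O$ with pairwise distinct frequencies.

\begin{lemma}\label{lem:min}
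Suppose that $O$ is compact, or that $O$ is closed and $k=d$. If $\cP'\subset\cP$ has full measure, then the coadjoint action takes almost every $H\in\cQ_k$ into $\cP'$.
\end{lemma}
\begin{proof}
Write $H(\xi)=\frac12|A\xi|^2$ with $A:L^*\to\R^k$. Since $k>\dim O$, almost every $H$ has no zeros on $O$. Let $\cN$ be the set of pairs $(H,\xi)$ such that $H(\xi)\ne0$ and $\xi$ is critical for $H|_O$, that is, $A(T_\xi O)\perp A\xi$. As $\xi\notin T_\xi O$, we can vary $A\xi$ and $A|_{T_\xi O}$ independently. Hence $\cN$ is a manifold of the same dimension as $\cQ_k$, and by Sard's theorem almost every $H|_O$ is a Morse function.

Moreover, $A|_{T_\xi O}$ is an arbitrary map into a space of dimension $k-1\ge2n$. So it is injective at almost all points of $\cN$. The quadratic part of~\eqref{Hform} on $O$ is $B$ plus a term independent of $B$, so multiple frequencies occur on a null set. Therefore the nondegenerate minima $(H,\xi)\in\cN$ that cannot be moved into $\cP'\times\{\mu\}$ form a null set, and its projection to $\cQ_k$ is null. It remains to note that every $H$ attains its minimum on $O$.
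\end{proof}

Now we include $\cP$ in a complex family. For $u=(x,p)\in\C^{2n}$ put
$$
N_\omega(u)=\tfrac12\textstyle\sum(p_j^2+\omega_j^2x_j^2),\qquad \delta_\eps(x,p)=(\eps^2x,\eps^3p).
$$
In formulas for Hamiltonians, $|x|^2$ means $\sum x_j^2$ also for complex vectors. Regarding $\eta,y,z$ as functions on $O$, set
$$
\eta_\eps=\delta_\eps^{-1}\circ\eta\circ\delta_\eps,\qquad y_\eps=\eps^{-4}\,y\circ\delta_\eps,\qquad z_\eps=z\circ\delta_\eps .
$$
These functions extend holomorphically to $\eps=0$. There $\eta_\eps$ is the identity, $z_\eps=1$, and the first component of $y_\eps$ is $\sum c_jx_j^2$.

Let $\cA$ be the connected complex manifold of all $a=(\eps,\S,\Lambda,C,e)$, where $\eps\in\C$, $\S\in\Sp(2n,\C)$, and $\Lambda,C,e$ are complex matrices of the above sizes. Let $R_a=\frac12|Cy_\eps+ez_\eps|^2-\frac12|e|^2$, and let $R_a^{(2)}$ be its quadratic part at the origin. Define
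\begin{gather*}
B_{\omega,a}=N_\omega\circ \S^{-1}-R_a^{(2)},\\
K(u;\omega,a)=\bigl[B_{\omega,a}(\eta_\eps+\Lambda y_\eps)+R_a\bigr](\S u).
\end{gather*}
This family has three properties.
\begin{itemize}
\item[(A)] $K$ is holomorphic near $\{0\}\times\C^n\times\cA$, real for real arguments, and $K=N_\omega(u)+O(|u|^3)$.
\item[(B)] There is a holomorphic map $\beta\mapsto a(\beta)$ from $\C^n$ to $\cA$ such that
\begin{equation}\label{model}
K(u;\omega,a(\beta))=N_\omega(x+|x|^2\beta,\,p)+\tfrac12|x|^4 .
\end{equation}
Indeed, take $\eps=0$, $e=0$, $\S(x,p)=(x_j/\sqrt{c_j},\,\sqrt{c_j}\,p_j)_j$, $Cy=(y_1,0,\dots,0)$ and $\Lambda y=y_1\S(\beta,0)$.
\item[(C)] For real $(\omega,a)$ with $\eps>0$, the map $\delta_\eps\circ\S$ takes the trajectories of $K$ to the trajectories on $O$ of the quadratic form
\begin{equation}\label{Hoa}
H_{\omega,a}=\eps^5\Bigl[B_{\omega,a}(\delta_\eps^{-1}\eta+\eps^{-4}\Lambda y)+\tfrac12|\eps^{-4}Cy+ez|^2\Bigr].
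\end{equation}
The map $(\omega,a)\mapsto H_{\omega,a}$ is a submersion onto $\cP$ from an open set of real parameters on which the $\omega_j$ are positive and distinct. This follows from~\eqref{Hform} and the symplectic diagonalization of positive definite forms.
\end{itemize}

\section{The Garnier system}\label{sec:garnier}
For $\beta=0$, formula~\eqref{model} gives the Garnier system
\begin{equation}\label{garnier}
K_0=N_\omega+\tfrac12|x|^4,\qquad \ddot x_j=-(\omega_j^2+2|x|^2)\,x_j .
\end{equation}
It has the commuting integrals~\cite{Per}
$$
p_j^2+\omega_j^2x_j^2+|x|^2x_j^2-\sum_{i\ne j}\frac{(x_jp_i-x_ip_j)^2}{\omega_j^2-\omega_i^2},\qquad j=1,\dots,n .
$$
Let $\Omega\subset\R^n$ be a small ball around a point with positive distinct coordinates. We apply Vey's theorem on the analytic normal form at a nondegenerate singular point of an integrable system~\cite{Vey,Ito}, treating the $\omega_j$ as momenta of cyclic variables. It gives coordinates $(\zeta,\zeta')$ near $u=0$, holomorphic in $\omega$ near $\overline\Omega$, with the following properties. We have $x_j=(\zeta_j+\zeta_j')/\sqrt{2\omega_j}+\cdots$. The real points are $\zeta_j=\rho_je^{i\psi_j}$, $\zeta_j'=\rho_je^{-i\psi_j}$. The pairs $(\cI_j=\rho_j^2,\psi_j)$ are action-angle variables, and $K_0=\Gamma(\cI;\omega)$. Averaging the quartic term, we get
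\begin{equation}\label{twist}
\Gamma=\omega\cdot\cI+\tfrac12\Bigl(\sum\cI_j/\omega_j\Bigr)^2+\tfrac14\sum(\cI_j/\omega_j)^2+O(|\cI|^3).
\end{equation}
So the Hessian of $\Gamma$ is nondegenerate for small $\cI$.

Next we approximate a vector $v\in\Omega$ by resonant ones. Let $P$ be a large prime and $t=(v_1+v_2)/P$. Choose an odd integer $m_1$ with $|m_1-v_2/t|\le1$, and put $m_2=P-m_1$ and $n_j=\lfloor v_j/t\rfloor$. Define
$$
m=(m_1,-m_2,0,\dots,0),\qquad
\nu=t\,\bigl(m_2,\ m_1,\ n_3+P^{-2},\ \dots,\ n_n+P^{-2(n-2)}\bigr).
$$
Then $m\cdot\nu=0$ and $\nu=v+O(1/P)$. The linear flow with frequency $\nu$ has the period $T=2\pi P^{2n-4}/t\le P^{2n}$. Writing $|l|=\sum|l_j|$, we have
\begin{equation}\label{lattice}
l\in\Z^n,\quad l\cdot\nu=0,\quad |l|<P^2\quad\Longrightarrow\quad l\in\Z m .
\end{equation}
Indeed, $l_n,\dots,l_3$ are in turn divisible by $P^2$, hence zero, and $m_1,m_2$ are coprime.

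For $\rho$ in a small complex polydisc $\Pi$ around $0$, let $\omega=\omega^0(\nu,\rho)$ be the solution near $\nu$ of the equation $\partial_\cI\Gamma(\rho_1^2,\dots,\rho_n^2;\omega)=\nu$. For this $\omega$, let $M_P(\rho)$ be the coefficient of $e^{im\cdot\psi}$ in the Fourier series of $x_1$. The functions $M_P$ are holomorphic and uniformly bounded on $\Pi$, and $\Pi$ does not depend on $v$ or $P$.

We need the two-constants theorem, together with the fact that a subset of positive measure of $\R^N$ is not pluripolar~\cite{Kl}.

\begin{lemma}\label{lem:two}
Let $U$ be a connected complex manifold of dimension $N$. Suppose that in some chart the set $E\subset U$ contains a subset of $\R^N$ of positive measure. Then for each compact $U_0\subset U$ there is $\vartheta>0$ such that $\sup_{U_0}|f|\le(\sup_E|f|)^\vartheta$ for all holomorphic functions $f$ with $|f|\le1$ on $U$.
\end{lemma}

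\begin{lemma}\label{lem:mel}
Let $E\subset\Pi\cap\R^n$ be a nonempty open set and $c>0$. Then $\sup_E|M_P|>e^{-cP^2}$ for all large primes $P$.
\end{lemma}
\begin{proof}
Put $\kappa_1=i\omega_1$, $\kappa_2=-i\omega_2$ and $\gamma=(\kappa_1-\kappa_2)/(\kappa_1+\kappa_2)$. If $\dot X=\kappa_1X$ and $\dot Y=\kappa_2Y$, then system~\eqref{garnier} has the classical two-soliton solution
\begin{equation}\label{soliton}
x_1=\frac{2\kappa_1X(1+\gamma Y^2)}{\tau},\quad
x_2=\frac{2\kappa_2Y(1-\gamma X^2)}{\tau},\quad x_3=\dots=x_n=0,
\end{equation}
where $\tau=1+X^2+Y^2+\gamma^2X^2Y^2$. To check this, write $x_j=\chi_j/\tau$ and compare coefficients in the identities
$$
\ddot\chi_j\tau-2\dot\chi_j\dot\tau+\chi_j\ddot\tau=\kappa_j^2\chi_j\tau,\qquad \ddot\tau\tau-\dot\tau^2=\chi_1^2+\chi_2^2 .
$$

On the plane where only $\zeta_1$ and $\zeta_2'$ are nonzero, all actions vanish, so $\dot\zeta_1=\kappa_1\zeta_1$ and $\dot\zeta_2'=\kappa_2\zeta_2'$. For rationally independent $\omega_j$, a power series in $\zeta_1,\zeta_2'$ that solves~\eqref{garnier} and vanishes at $0$ is determined by its linear part. Hence on this plane $x$ is given by~\eqref{soliton} with $X=\zeta_1/(2\kappa_1\sqrt{2\omega_1})$ and $Y=\zeta_2'/(2\kappa_2\sqrt{2\omega_2})$. By continuity this holds for all $\omega\in\Omega$.

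Since $\omega^0(\nu,0)=\nu$, the Taylor coefficient of $\rho_1^{m_1}\rho_2^{m_2}$ in $M_P$ equals the coefficient of $\zeta_1^{m_1}(\zeta_2')^{m_2}$ in $x_1$ at $\omega=\nu$. There $\gamma=P/(m_2-m_1)$. The coefficient of $X^{m_1}Y^{m_2}$ in $X(1+\gamma Y^2)/\tau$ is a polynomial in $\gamma$ with integer coefficients, of degree at most $m_2$, with constant term
$$
\pm\binom{(P-1)/2}{m_2/2}.
$$
Neither this term nor $m_2-m_1$ is divisible by $P$. So the value of the polynomial, multiplied by $(m_2-m_1)^{m_2}$, is an integer not divisible by $P$. The value is therefore at least $P^{-P}$ in modulus. Consequently the Taylor coefficient of $M_P$ has modulus at least $(c'/P)^P$, with $c'>0$ independent of $P$.

If $\sup_E|M_P|\le e^{-cP^2}$, then Lemma~\ref{lem:two} and Cauchy's inequality bound the same coefficient by $e^{O(P)-c\vartheta P^2}$. This is impossible for large $P$.
\end{proof}

\section{Invariant tori}\label{sec:tori}
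Let $\cA_0$ be a closed ball in the real part of $\cA$. Choose a connected, relatively compact open set $\cA_1\subset\cA$ that contains $\cA_0$ and $a(0)$. Put
\begin{gather*}
\cD=\cA_1\times\{J\in\C^n: |J_j-1|<\tfrac14\},\\
\cD_0=\cA_0\times\Delta,\qquad \Delta=\{J\in\R^n:|J_j-1|\le\tfrac18\}.
\end{gather*}
For $b=(a,J)\in\cD$ and small $s>0$, substitute
$$
x_j=s\sqrt{2(J_j+I_j)/\omega_j}\,\cos\theta_j,\qquad p_j=-s\sqrt{2\omega_j(J_j+I_j)}\,\sin\theta_j .
$$
By (A), the Hamiltonian of the system in the variables $(I,\theta)$ is
\begin{equation}\label{kam}
s^{-2}K=\omega\cdot(J+I)+W(I,\theta;\omega,b),\qquad W=O(s).
\end{equation}
The function $W$ is holomorphic, and the estimate is uniform, for $|I|<\frac14$, $|\operatorname{Im}\theta|<1$, $b\in\cD$ and $\omega$ in a complex neighborhood of $\overline\Omega$.

Let $\Omega_\alpha$ be the set of $v\in\Omega$ at distance at least $\alpha$ from $\partial\Omega$ such that $|l\cdot v|\ge\alpha|l|^{-n}$ for all nonzero $l\in\Z^n$. The measure of $\Omega\setminus\Omega_\alpha$ tends to zero with $\alpha$. We use the KAM theorem with frequencies as parameters.

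\begin{lemma}[\cite{Mos}, {\cite[Theorem A]{Pos}}]\label{lem:kam}
Fix a small $\alpha>0$. If $s$ is small enough, then for all $v\in\Omega_\alpha$ and $b\in\cD$ there are a vector $\omega(v,b)$ and a torus $\cT(v,b)=\{(I,\theta)=\Phi(\phi;v,b)\}$ such that:
\begin{itemize}
\item[$(1)$] the curves $t\mapsto\Phi(\phi+vt;v,b)$ are trajectories of~\eqref{kam} with $\omega=\omega(v,b)$;
\item[$(2)$] $\omega$ and $\Phi$ are holomorphic for $b\in\cD$, $|\operatorname{Im}\phi|<\frac12$, and are real whenever $W(\,\cdot\,;b)$ is real;
\item[$(3)$] the differences $\omega-v$ and $\Phi-(0,\phi)$, and their Lipschitz constants in $v$, are $O(s)$ uniformly.
\end{itemize}
\end{lemma}

In~\cite{Pos} the theorem is stated for a single real $W$. Its proof is an iteration made of Fourier truncations, divisions by $l\cdot\omega$, time-one maps and inversions of maps close to the identity, and its estimates involve only suprema over complex domains. So it applies to complex-valued $W$, and the uniform limit is holomorphic in $b$.

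Put $K_b=s^{-2}K(\,\cdot\,;\omega(v,b),a)$. For $b\in\cD_0$ and small $s$, the tori lie in a fixed small ball $V\subset\R^{2n}$ around $u=0$. Call $\cT(v,b)$ \emph{rigid} if every integral $F\in C^1(V)$ of $K_b$ has $dF$ proportional to $dK_b$ along $\cT(v,b)$. The next lemma is the central step of the paper.

\begin{lemma}\label{lem:rigid}
If $s$ is small enough, then for every $v\in\Omega_\alpha$ the torus $\cT(v,b)$ is rigid for almost all $b\in\cD_0$.
\end{lemma}
\begin{proof}
Fix $s$ and $v$. Constants may depend on them, but not on $P$.

\emph{Step 1: normal form.} The pull-back of the symplectic form to $\cT(v,b)$ is invariant under the linear flow, hence constant. It is also exact, hence zero. So there are symplectic coordinates in which the torus is the zero section and the motion on it is linear. Put $N=8n+4$. Since $v$ is Diophantine, finitely many steps of Birkhoff normalization give coordinates, denoted by $(I,\phi)$, in which
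\begin{equation}\label{bnf}
K_b=h(I;b)+O(|I|^N),\qquad \nabla h(0;b)=v .
\end{equation}
All these objects are holomorphic and bounded for $b\in\cD$, $|I|<\sigma$, $|\operatorname{Im}\phi|<3\sigma$, with some $\sigma>0$. They are real when $K_b$ and $\Phi$ are real. Let $A(b)$ be the Hessian of $h$ at $0$. The linearized flow along the torus is
\begin{equation}\label{lin}
(\delta I,\delta\phi)\mapsto(\delta I,\ \delta\phi+tA(b)\,\delta I).
\end{equation}

Call $b=(a(0),J)$, $J\in\Delta$, a Garnier point. At such a point the torus $\cT(v,b)$ is real and its trajectories are dense in it. Hence it is a Liouville torus of~\eqref{garnier}, with frequency $v$ and actions $\cI=s^2(J+O(s))$. By~\eqref{twist}, every vector transversal to it has an unbounded orbit under the linearized flow. So $\det A(b)\ne0$. Thus $\cD^*=\{b\in\cD:\det A(b)\ne0\}$ is connected and contains the Garnier points and almost all of $\cD_0$.

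\emph{Step 2: periodic loops.} Take $\nu,m,T$ from Section~\ref{sec:garnier}, and denote the mean over a period by $\langle\,\cdot\,\rangle$. Let $b$ range over a relatively compact subset of $\cD^*$. For large $P$ the equation $\nabla h(I_*;b)=\nu$ has a unique small solution $I_*=O(1/P)$. Given $\phi_0$ with $|\operatorname{Im}\phi_0|\le\sigma$, we look for $T$-periodic functions $X,Y$ with $\langle Y\rangle=0$ such that the loop
$$
I=I_*+X(t),\qquad \phi=\phi_0+\nu t+Y(t)
$$
solves Hamilton's equations with an additional constant force:
\begin{equation}\label{loop}
\dot\phi=\partial_IK_b,\qquad \dot I=-\partial_\phi K_b+f,\qquad f=\langle\partial_\phi K_b\rangle .
\end{equation}
Let $A_*$ be the Hessian of $h$ at $I_*$. The linear problem $\dot Y-A_*X=Z_1$, $\dot X=Z_2-\langle Z_2\rangle$, $\langle Y\rangle=0$ has a unique periodic solution, of supremum norm $O(T^2)\|(Z_1,Z_2)\|$. Consider the ball $\|(X,Y)\|\le P^{-4n-2}$. By~\eqref{bnf}, the remaining terms of~\eqref{loop} are $O(P^{1-N})$ at its center, and their Lipschitz constant on the ball is $O(P^{-4n-2})$. Since $T^2\le P^{4n}$, the contraction principle gives a unique solution in this ball.

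The resulting force $f=f_P(\phi_0;b)$ is holomorphic, and $|f_P|\le1$. By uniqueness it is invariant under $\phi_0\mapsto\phi_0+\nu t$. Put $S(\phi_0;b)=\langle K_b-I\cdot\dot\phi\rangle$. The first variation formula, together with~\eqref{loop} and $\langle Y\rangle=0$, gives
\begin{equation}\label{var}
\partial_{\phi_0}S=f_P,\qquad \partial_bS=\langle\partial_bK_b\rangle ,
\end{equation}
where $\partial_bK_b$ is taken at fixed $(I,\phi)$. So the $l$-th Fourier coefficient of $f_P$ is proportional to $l$. It vanishes unless $l\cdot\nu=0$, and its modulus is at most $e^{-\sigma|l|}$. By~\eqref{lattice}, for real $\phi_0$ and large $P$,
\begin{equation}\label{split}
f_P=\chi(\phi_0)\,m+O\bigl(e^{-\sigma P^2/2}\bigr)
\end{equation}
with a scalar function $\chi$.

\emph{Step 3: an integral makes the force small.} Let $b\in\cD_0\cap\cD^*$, and let $F$ be a $C^1$ integral of $K_b$. It is constant on the torus. By~\eqref{lin}, $dF=w\cdot dI$ there, where $w$ is continuous and invariant under the flow, hence constant. Suppose that $w$ is not proportional to $v$. After renumbering the coordinates, $v_2w_1\ne v_1w_2$.

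For real $\phi_0$ the loop~\eqref{loop} is real, and $\dot F=\partial_IF\cdot f_P$ along it. Therefore
$$
\langle\partial_IF\rangle\cdot f_P=0 .
$$
As $P\to\infty$, we have $\langle\partial_IF\rangle\to w$ uniformly in $\phi_0$, and
$$
\frac{w\cdot m}{|m|}\to\frac{v_2w_1-v_1w_2}{v_1+v_2}\ne0 .
$$
Together with~\eqref{split} this yields
\begin{equation}\label{small}
\sup_{\phi_0\in\R^n}|f_P(\phi_0;b)|\le e^{-\sigma P^2/3}\qquad\text{for all primes } P\ge P_0(b).
\end{equation}

\emph{Step 4: continuation to the Garnier points.} Suppose that the lemma fails. Then, for one numbering of the coordinates and one $P_0$, estimate~\eqref{small} holds on a compact set $E\subset\cD_0\cap\cD^*$ of positive measure. Choose a connected, relatively compact open subset of $\cD^*$ that contains $E$ and all Garnier points. Apply Lemma~\ref{lem:two} on it to the components of $f_P(\phi_0;\,\cdot\,)$, for each real $\phi_0$. We obtain $f_P=O(e^{-cP^2})$, with $c>0$, on a complex neighborhood of the set of Garnier points.

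Now restrict to $b=(a(\beta),J)$. Cauchy's inequality and~\eqref{var} show that
\begin{equation}\label{osc}
\partial_{\phi_0}\langle\partial_{\beta_1}K_b\rangle=\partial_{\beta_1}f_P=O(e^{-cP^2})\qquad\text{for }\beta=0,\ J\in\Delta,\ \phi_0\in\R^n .
\end{equation}

\emph{Step 5: contradiction.} Fix a Garnier point. By~\eqref{twist}, system~\eqref{garnier} with $\omega=\omega(v,b)$ has a torus $\cT_\nu$ of frequency $\nu$, with actions $\cI'=\cI+O(1/P)$. On its periodic orbits $I=O(1/P)$, so $\dot I=O(P^{-N})$ by~\eqref{bnf}. Since $\langle\dot\phi\rangle=\nu$, it follows that $I-I_*=O(TP^{1-N})$ and that $\phi-\nu t$ is constant up to $O(T^2P^{1-N})=O(P^{-4n-3})$. By the uniqueness in Step~2, each of these orbits is one of the loops~\eqref{loop}. By~\eqref{osc}, the means of $\partial_{\beta_1}K_b$ over any two of them differ by $O(e^{-cP^2})$.

By~\eqref{model},
$$
s^2\,\partial_{\beta_1}K_b=\omega_1^2x_1|x|^2+\partial_\omega K_0\cdot\partial_{\beta_1}\omega+dK_0(Z).
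$$
Here $Z$ is a symplectic vector field that arises because the coordinates $(I,\phi)$ depend on $\beta$. The mean of $dK_0(Z)$ over a periodic orbit is $1/T$ times a period of a closed 1-form. So it is the same for all orbits of $\cT_\nu$. This is also true of $\partial_\omega K_0$: differentiation of $K_0=\Gamma(\cI;\omega)$ expresses it as $\partial_\omega\Gamma$ plus a term of the same kind. Finally, $\langle2x_1|x|^2\rangle=-\omega_1^2\langle x_1\rangle$ by~\eqref{garnier}.

Thus $\langle x_1\rangle$ is constant on $\cT_\nu$ up to $O(e^{-cP^2})$. Since $m\cdot\nu=0$, the functions $\langle x_1\rangle$ and $x_1$ have the same $m$-th Fourier coefficient. Hence
$$
M_P(\rho)=O(e^{-cP^2})\qquad\text{for }\rho_j=\sqrt{\smash[b]{\cI'_j}} .
$$
For small $s$ and large $P$, the continuous map $J\mapsto s^{-2}\cI'$ differs from the identity on $\Delta$ by less than $\frac1{16}$. So its image contains the cube $|J_j-1|\le\frac1{16}$. The last estimate therefore holds on an open set of real $\rho$ that does not depend on $P$. This contradicts Lemma~\ref{lem:mel}.
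\end{proof}

\section{Nonintegrability}
We first treat the vertical subsystem.

\begin{theorem}\label{th:vert}
Let $O$ be an admissible coadjoint orbit and $k>\dim O$. Suppose that $O$ is compact, or that $O$ is closed and $k=d$. Then for almost every $H\in\cQ_k$ there is a subset of $O$ of positive measure on which $dF\wedge d(H|_O)=0$ for every integral $F\in C^1(O)$ of the vertical subsystem.
\end{theorem}
\begin{proof}
Cover the open set of real parameters in (C) by countably many products $\Omega\times\cA_0$ contained in it, and fix one of them. By Lemma~\ref{lem:rigid} and Fubini's theorem, $\cT(v,b)$ is rigid for almost all $(v,b)\in\Omega_\alpha\times\cD_0$. Consider the map
$$
(v,a,J,\phi)\mapsto\bigl(\omega(v,b),\ a,\ J+I,\ \theta\bigr),\qquad (I,\theta)=\Phi(\phi;v,b).
$$
Its value consists of the parameters of a Hamiltonian $K$ and a point of the phase space. By Lemma~\ref{lem:kam} and Cauchy's inequality, the map differs from the identity by $O(s)$ in the Lipschitz norm. So it changes measures by a factor $1+O(s)$, and $J+I$ stays in an $O(s)$-neighborhood of $\Delta$.

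It follows that the pairs $(\omega,a)\in\Omega\times\cA_0$ for which the rigid tori fill a null set have measure at most
$$
\bigl(\operatorname{mes}(\Omega\setminus\Omega_\alpha)+O(s)\bigr)\operatorname{mes}\cA_0 .
$$
Let $s\to0$ and then $\alpha\to0$. We see that the conclusion of the theorem holds for $H_{\omega,a}$ for almost all $(\omega,a)$. By (C) it holds for almost all $H\in\cP$. It is invariant under the coadjoint action, so by Lemma~\ref{lem:min} it holds for almost all $H\in\cQ_k$.
\end{proof}

On a compact group the obstruction can be lifted to the cotangent bundle.

\begin{theorem}\label{th:compact}
Let $G$ be a compact connected Lie group of dimension $d$ and rank $r$, with $\dim[L,L]>3$, and let $d-r<k\le d$. Then almost every $H\in\cQ_k$ has the following properties.
\begin{itemize}
\item[$(1)$] There is a subset of $T^*G$ of positive measure on which
\begin{equation}\label{dep}
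dF\in\spann(dH,dg_1,\dots,dg_d)
\end{equation}
for every integral $F\in C^1(T^*G)$ of $\vH$.
\item[$(2)$] The greatest number of independent $C^1$ integrals of $\vH$ is $d+1$.
\item[$(3)$] The field $\vH$ is neither Liouville integrable nor superintegrable with $C^1$ integrals.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:adm}, for almost every $\mu$ the orbit $O$ is admissible, $2n=d-r$, and $G_\mu$ is a maximal torus. Fix such a $\mu$. Trivialize the bundle $g^{-1}(\mu)\to O$ near $\mu$ by an analytic section through $(\mathrm{Id},\mu)$. The flow becomes a skew product, with velocity $\Theta(\xi)\in L_\mu$ along the fiber. The function $\Theta$ is analytic in $\xi$ and linear in $H$, and $\Theta(\mu)=dH(\mu)$ for $H\in\cP$.

Let $\overline\Theta(v,b)$ be the mean of $\Theta$ over $\cT(v,b)$. Since $v$ is Diophantine, the flow on $G_\mu\times\cT(v,b)$ is conjugate to the linear flow with frequency $(\overline\Theta,v)$. As $s\to0$, formula~\eqref{Hoa} gives, uniformly,
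$$
\overline\Theta(v,b)\to\eps\,e\cdot Cy+\eps^5|e|^2z\ \in L_\mu .
$$
The values of the right-hand side for $a\in\cA_0$ do not lie in an affine hyperplane of $L_\mu$. So for small $s$ and every $v$ the same holds for the analytic map $\overline\Theta(v,\cdot\,)$ on $\cD_0$. Each integer relation among the components of $(\overline\Theta,v)$ therefore holds only on a null subset of $\cD_0$.

Discard these null sets in the proof of Theorem~\ref{th:vert}. We find that, for almost every $H$, a subset of $O$ of positive measure is filled by rigid tori $\cT$ such that every trajectory in $G_\mu\times\cT$ is dense in it.

Take such a torus and an integral $F\in C^1(T^*G)$. Then $F$ is constant on $G_\mu\times\cT$. Along this set the differential of $F|_{g^{-1}(\mu)}$ is $w\cdot dI$, with $I$ as in~\eqref{bnf}. By~\eqref{lin} the continuous function $w$ is invariant, hence constant. The average of $F|_{g^{-1}(\mu)}$ over $G_\mu$ is a $C^1$ integral on $O$, with differential $w\cdot dI$ along $\cT$. By rigidity, $w\cdot dI$ is proportional to $dH$.

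Thus $dF$ is proportional to $dH$ on $\ker dg$, which is~\eqref{dep}, at all points of $G_\mu\times\cT$. Left translations preserve the class of integrals and the span in~\eqref{dep}, so~\eqref{dep} holds on $G\times\cT$. Fubini's theorem in $\mu$ now gives item $(1)$.

Item $(2)$ follows, because $H,g_1,\dots,g_d$ are independent unless $H$ is constant on the orbits. On the set found in item $(1)$, the common kernel of the differentials of any integrals contains $\ker dH\cap\ker dg$. By~\eqref{rank} this space is not isotropic, as $n\ge2$. So~\eqref{isotr} fails, and item $(3)$ is proved.
\end{proof}

\section{Conclusion}
For smooth integrals that are independent almost everywhere, the picture is as follows.
\begin{itemize}
\item On a Carnot group, every left-invariant SR structure on the first layer is Liouville integrable.
\item On a compact group with $\dim[L,L]\le3$, every left-invariant structure is Liouville integrable~\cite{MS,BB}.
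\item On any other compact connected group, the integrable structures form a null set, both among Riemannian metrics and among SR structures of each corank less than the rank of the group.
\item On every real semisimple Lie algebra of dimension greater than 3, and on $\mathrm{se}(3)$, the Euler equation of almost every Riemannian metric has no additional $C^1$ integral on almost every orbit (Lemma~\ref{lem:adm} and Theorem~\ref{th:vert}).
\end{itemize}

Two questions are not settled here. The first concerns the ranks $k\le d-r$, in particular $k=2$, where our construction of the Garnier limit does not apply. The second is whether Theorem~\ref{th:compact}$(3)$ remains true when the integrals are only required to be independent on an open dense set. KAM tori may form a nowhere dense set, so this question needs another method.

\end{document}
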